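# Optimal Learning Rates for the Neumann Boundary Problem on the Unit Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a function on the unit ball of $R^d$ and of its Neumann data from $m$ noisy interior values and $l$ exact normal derivatives at random nodes. For $l\asymp m$, Ran and Sheng gave an error bound for a kernel-regularized algorithm which is at best of order $m^{-1/6}$. We determine the minimax rate up to constants, for all $m$ and $l$ and every smoothness $r>0$ in the scale generated by their orthogonal polynomials. For the weight $(1-|x|^2)^\mu$, the rate changes its form at $r=\mu+3$. Interior values alone cannot recover the Neumann data below this value, recover them at the rate $(\log m)^{-1/2}$ at this value, and recover them at an explicit power rate above it. For $r>\mu+1/2$, the algorithm attains the optimal rate $m^{-r/(2r+d)}$ with far fewer than $m$ boundary nodes. We also find its exact rate for smooth but incompatible data.

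## Keywords

Neumann Boundary Value, Kernel-Regularized Regression, Minimax Rate, Sobolev Orthogonal Polynomials, Unit Ball

## 1. Introduction

Kernel-regularized regression gives approximate solutions of boundary problems from scattered data (see e.g. [1] [2]). Its optimal rates are known when only function values are observed (see [4] [5]), and upper bounds are known for gradient data (see [6]). Here the two kinds of data lie on sets of different dimension.

Let $d\ge2$, let $B$ be the closed unit ball of $R^d$ and $S$ the unit sphere, and write $\partial_\nu f(\xi)=\xi\cdot\nabla f(\xi)$ for $\xi\in S$. Ran and Sheng [1] consider the problem
$$f=f^*\ \text{ in }B,\qquad \partial_\nu f=g\ \text{ on }S. \tag{1}$$
The pair $F=(f^*,g)$ need not satisfy $g=\partial_\nu f^*$. One observes two independent i.i.d. samples
$$(x_i,\ y_i=f^*(x_i)+\eta_i)_{i=1}^m,\qquad (\xi_j,\ g(\xi_j))_{j=1}^l. \tag{2}$$
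The nodes $x_i$ and $\xi_j$ have laws $\rho_B$ and $\rho_S$, and $E(\eta_i|x_i)=0$, $E(\eta_i^2|x_i)\le\sigma^2$. The error of a function $f$ is
$$\mathcal E(f)=\Big(\|f-f^*\|^2_{L^2(\rho_B)}+\|\partial_\nu f-g\|^2_{L^2(\rho_S)}\Big)^{1/2}. \tag{3}$$
For $l\asymp m$, $\lambda\le1$ and a fixed confidence level, Theorem 2.1 of [1] bounds the error of the regularized solution $f_{z,\lambda}$ by
$$\mathcal E(f_{z,\lambda})=O\left(\frac{\sigma+\|f^*\|_{C(B)}}{\lambda\sqrt m}+\Big(1+\frac1{\lambda^{3/2}\sqrt m}\Big)\sqrt{\mathcal K(\lambda)}\right), \tag{4}$$
where $\mathcal K$ is the $K$-functional (8). Since $\mathcal K(\lambda)\ge\lambda\mathcal K(1)$, for $F\neq0$ and $\sigma>0$ this bound is never of smaller order than $m^{-1/6}$.

The closest later works are [7] and [8]. Bona-Pellissier, Meanti, Santacesaria and Rosasco [7] prove consistency, and upper bounds under source conditions, for the same type of estimator with general linear constraints. Brogat-Motte, Bona-Pellissier, Meanti and Rosasco [8] give capacity-dependent upper bounds for noisy observations of a constant-coefficient operator. In our notation, their rate for the joint error contains a term $l^{-1/4}$ which does not decrease with $m$, and they leave minimax optimality open. Minimax results exist for neighbouring problems, such as regression under an approximate interior equation [9] and elliptic equations with noisy source and boundary values ([10], see also [11]). These works do not give the optimal rate for (1)–(3), or say how much interior values reveal about $g$. We settle both questions for the smoothness classes attached to the kernels of [1].

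Section 2 introduces the kernels, the smoothness classes and the algorithm, and states the results, of which Theorem 2.1 is the main one. Section 3 contains the lemmas and Section 4 the proofs. The appendices state the classical facts that we quote.

We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Unless stated otherwise, constants depend only on $d,\mu,r,s,\sigma$ and the bounds in Assumption B. The symbol $\preceq$ denotes the order of self-adjoint operators.

## 2. Kernel-Regularized Regression and Optimal Error Bounds

### 2.1. Notions on Sobolev Orthogonal Kernels

Fix $\mu>-1$, let $W_\mu(x)=(1-|x|^2)^\mu$, and put
$$a=\mu+3,\qquad D=d+\max\{0,2\mu+1\}.$$
Let $\|\cdot\|_B$ be the norm of $L^2(B,W_\mu dx)$ and $\|\cdot\|_S$ the norm of $L^2(S,d\xi)$, where $d\xi$ is surface measure. Let $\mathbb L$ be the orthogonal sum of these two spaces, with norm $\|\cdot\|$. For $f\in C^1(B)$, put $Jf=(f,\partial_\nu f)\in\mathbb L$.

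Let $\Pi_n$ be the space of polynomials of degree at most $n$, and $\mathcal S_n$ its restriction to $S$. Then $\partial_\nu\Pi_n\subset\mathcal S_n$. Let $\{Q_{n,i}\}_i$ be an orthonormal basis of $\Pi_n\ominus\Pi_{n-1}$ for the inner product $\langle Jf,Jh\rangle$. These are the Sobolev orthogonal polynomials of [3]. The kernels of [1] are
$$K(x,y)=\sum_{n\ge0}\lambda_n\sum_iQ_{n,i}(x)Q_{n,i}(y),\qquad\lambda_n>0. \tag{5}$$
We denote the reproducing kernel Hilbert space by $(\mathcal H_K,\|\cdot\|_K)$. Each result will name which of the following assumptions it uses.

**Assumption A.** The functionals $f\mapsto f(x)$, $x\in B$, and $f\mapsto\partial_\nu f(\xi)$, $\xi\in S$, have norm at most $\kappa$ on $\mathcal H_K$.

**Assumption B.** We have $d\rho_B=w_BW_\mu dx$ and $d\rho_S=w_Sd\xi$, where $w_B$ and $w_S$ lie between two positive constants.

**Assumption C.** We have $\lambda_n=(1+n)^{-2s}$ with $s>D/2+2$.

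Assumption A is inequality (15) of [1]. Under Assumption B, $\mathcal E(f)\asymp\|Jf-F\|$.

### 2.2. Some Results on Smoothness Classes

Let $U_0\subset U_1\subset\cdots$ be finite-dimensional subspaces of a Hilbert space, with dense union and orthogonal projections $\pi_n$, and let $\pi_{-1}=0$. For $r>0$, define
$$\|u\|_r^2=\sum_{n\ge0}(1+n)^{2r}\|(\pi_n-\pi_{n-1})u\|^2\asymp\|u\|^2+\sum_{j\ge0}4^{jr}\operatorname{dist}(u,U_{2^j})^2. \tag{6}$$
The equivalence follows by changing the order of summation. The choices $U_n=\Pi_n$, $\mathcal S_n$ and $J\Pi_n$ give, respectively, the weighted Sobolev space $W^r_\mu(B)$, the Sobolev space $H^r(S)$, and a space $\mathbb H^r\subset\mathbb L$.

**Proposition 2.1.** *The following hold, with equivalent norms in 2) and 3).*

1) *The system $\{JQ_{n,i}\}$ is an orthonormal basis of $\mathbb L$.*

2) *If $0<r<a$, then $\mathbb H^r=W^r_\mu(B)\times H^r(S)$.*

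3) *If $r>a$, then $\partial_\nu$ extends to a bounded map $W^r_\mu(B)\to L^2(S)$, and*
$$\mathbb H^r=\{(f,g)\in W_\mu^r(B)\times H^r(S):\ g=\partial_\nu f\}.$$

4) *Assumption C implies Assumption A, and $J$ is then an isometry of $\mathcal H_K$ onto $\mathbb H^s$.*

The proof is in Section 4 and depends only on Lemma 3.1. Under Assumption C, $F\in\mathbb H^r$ is the usual source condition of order $r/(2s)$ for the kernel (5).

### 2.3. The Algorithm and Its Error Decomposition

The algorithm of [1] is
$$f_{z,\lambda}=\arg\min_{f\in\mathcal H_K}\ \frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\frac1l\sum_{j=1}^l(\partial_\nu f(\xi_j)-g(\xi_j))^2+\lambda\|f\|_K^2. \tag{7}$$
Let $\Omega$ be the same objective with $f^*(x_i)$ in place of $y_i$, and let $\bar f_\lambda$ be its minimizer. Let $f_\lambda$ be the minimizer in
$$\mathcal K(\lambda)=\min_{f\in\mathcal H_K}\big(\mathcal E(f)^2+\lambda\|f\|_K^2\big). \tag{8}$$
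Then $E\,\Omega(f_\lambda)=\mathcal K(\lambda)$.

Let $K_x,\psi_\xi\in\mathcal H_K$ represent the functionals in Assumption A. Define
$$\hat T_B=\frac1m\sum_iK_{x_i}\otimes K_{x_i},\qquad \hat T_S=\frac1l\sum_j\psi_{\xi_j}\otimes\psi_{\xi_j},\qquad \hat T=\hat T_B+\hat T_S.$$
Let $T_B,T_S,T$ be their expectations, and put $\mathcal N(\lambda)=\operatorname{tr}\big(T(T+\lambda)^{-1}\big)$. The normal equations give
$$f_{z,\lambda}-\bar f_\lambda=(\hat T+\lambda)^{-1}\frac1m\sum_i\eta_iK_{x_i}.$$
Conditioning on the nodes and using $\hat T_B\preceq\hat T+\lambda$, we obtain
$$E\,\mathcal E(f_{z,\lambda})^2=E\,\mathcal E(\bar f_\lambda)^2+\mathcal V,\qquad \mathcal V\le\frac{\sigma^2}mE\operatorname{tr}\big(T(\hat T+\lambda)^{-1}\big), \tag{9}$$
where $\mathcal V=E\|T^{1/2}(f_{z,\lambda}-\bar f_\lambda)\|_K^2$.

### 2.4. Learning Rates

By Gaussian noise we mean that the $\eta_i$ are centered normal variables, independent of the nodes, with fixed variance $\sigma^2>0$. For such noise, define
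$$\mathcal M_r(m,l)=\inf_{\hat f}\ \sup_{\|F\|_r\le1}\big(E\,\mathcal E(\hat f)^2\big)^{1/2},$$
where $\hat f$ runs over all $C^1(B)$-valued estimators based on (2). Our upper bounds hold for every noise allowed in (2).

**Theorem 2.1.** *Let Assumption B hold and let $r>0$. Then, for all $m\ge2$ and $l\ge1$,*
$$\mathcal M_r(m,l)\asymp m^{-\frac r{d+\max\{2r,\,2\mu+1\}}}+\min\Big\{l^{-\frac r{d-1}},\ \omega_r(m)\Big\}, \tag{10}$$
*where*
$$\omega_r(m)=\begin{cases}1,&r<a,\\ (\log m)^{-1/2},&r=a,\\ m^{-\frac{r(r-a)}{2r^2+(d-1)(r-a)}},&r>a.\end{cases} \tag{11}$$

The next theorem replaces (4) for algorithm (7) itself.

**Theorem 2.2.** *Let $f^*\in L^2(\rho_B)$ and $g\in L^2(\rho_S)$.*

1) *Under Assumption A alone, for all $m,l\ge1$ and $\lambda>0$, with $\theta=\kappa^2/(\lambda\min\{m,l\})$,*
$$E\,\mathcal E(f_{z,\lambda})^2\le2(1+\theta)^2\mathcal K(\lambda)+\frac{2\sigma^2}m\min\Big\{(1+\theta)\mathcal N(\lambda),\frac{\kappa^2}\lambda\Big\}. \tag{12}$$

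*Under Assumptions B and C, there is a constant $C_0$ such that 2) and 3) hold whenever $\lambda=N^{-2s}$, $N\ge2$ and $m\ge C_0N^D\log N$.*

2) *If $l\ge C_0N^{d-1}\log N$, then*
$$E\,\mathcal E(f_{z,\lambda})^2\lesssim\mathcal K(\lambda)+\frac{\sigma^2N^d}m. \tag{13}$$

3) *If $f^*\in\mathcal H_K$ and $g=\partial_\nu f^*$, then for every $l\ge1$,*
$$E\,\mathcal E(f_{z,\lambda})^2\lesssim N^{2a-2s}\|f^*\|_K^2+\frac{\sigma^2}m\Big(N^d+N^{2a+(d-1)(1-a/s)}\Big). \tag{14}$$

**Corollary 2.1.** *Let Assumptions B and C hold, and let $m,l\ge2$.*

1) *Let $\max\{0,\mu+\frac12\}<r\le s$, $\lambda=m^{-2s/(2r+d)}$ and $l\ge C_0m^{(d-1)/(2r+d)}\log m$. Then*
$$\sup_{\|F\|_r\le1}\big(E\,\mathcal E(f_{z,\lambda})^2\big)^{1/2}\lesssim m^{-\frac r{2r+d}}\asymp\mathcal M_r(m,l).$$

2) *Let $(2a-1)s\ge a(d-1)$, which is automatic for $d\le13$. Then for every $m$ and $l$ there is a $\lambda$ with*
$$\sup_{\|F\|_s\le1}\big(E\,\mathcal E(f_{z,\lambda})^2\big)^{1/2}\lesssim m^{-\frac s{2s+d}}+\min\Big\{\Big(\frac{\log l}l\Big)^{\frac s{d-1}},\ \omega_s(m)\Big\}.$$

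For incompatible data, the rate of (7) does not improve with the smoothness of the data or of the kernel.

**Theorem 2.3.** *Let Assumptions B and C hold, let the noise be Gaussian, and let $l\gtrsim m$. Fix $f^*\in\mathcal H_K$ and $g\in H^a(S)$ with $g\ne\partial_\nu f^*$. Then, as $m\to\infty$,*
$$\inf_{\lambda>0}\big(E\,\mathcal E(f_{z,\lambda})^2\big)^{1/2}\asymp m^{-\frac a{2a+d}},$$
*with constants that also depend on $f^*$ and $g$.*

### 2.5. Further Discussions

1) Inequality (12) improves (4) in the full generality of [1]. For $l\asymp m$ and fixed confidence, Markov's inequality turns it into
$$\mathcal E(f_{z,\lambda})=O\Big(\frac\sigma{\sqrt{\lambda m}}+\Big(1+\frac1{\lambda m}\Big)\sqrt{\mathcal K(\lambda)}\Big).$$

2) The quantity $\omega_r(m)$ is always of larger order than $m^{-r/(2r+d)}$. Hence, for $r\ge\mu+\frac12$, the latter rate is attainable if and only if $l\gtrsim m^{(d-1)/(2r+d)}$. For uniform sampling on the disc with $r=6$, (10) reads $m^{-3/7}+\min\{l^{-6},m^{-6/25}\}$, so about $m^{1/14}$ boundary nodes are necessary and sufficient.

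3) Taken separately, the exponents $r/(2r+d)$ and $r/(d-1)$ are familiar from regression and from randomized approximation (see [5] [12] [13] [18]). To our knowledge, the joint rate (10) with the three cases of (11), the bound (14), Theorem 2.3 and the description of $\mathbb H^r$ are new.

4) Several techniques are borrowed. The proof of (12) adapts the leave-one-out arguments of Zhang [14] and of Mourtada and Rosasco [15] to two samples. Lemma 3.4 is a noisy version of Krieg's multilevel method [12]. Lemma 3.5 uses one-sided kernels with vanishing moments as in [16], and Lemma 3.6 uses the classical Gaussian prior method (see [18]). The threshold in Proposition 2.1 is a weighted analogue of the trace thresholds in [17].

5) The estimators that prove the upper bound in (10) use $r$ and the sampling densities. We claim optimality of (7) itself only as stated in Corollary 2.1, whose second part loses a power of $\log l$ when the term in $l$ dominates. The constants in (10) are not uniform as $\sigma\to0$.

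## 3. Lemmas

**Lemma 3.1.** *Let $n\ge1$, $p\in\Pi_n$ and $h\in\mathcal S_n$.*

1) *Write $p((1-t)\xi)=\sum_ib_i(\xi)t^i$. Then*
$$\|b_i\|_S\le Cn^{\mu+1}\frac{(Cn^2)^i}{i!}\|p\|_B. \tag{15}$$
*In particular, since $b_1=-\partial_\nu p$, we have $\|\partial_\nu p\|_S\lesssim n^a\|p\|_B$.*

2) *There is a linear map $R_n:\mathcal S_n\to\Pi_{3n}$ with*
$$\partial_\nu R_nh=h,\qquad\|R_nh\|_B\lesssim n^{-a}\|h\|_S. \tag{16}$$

3) *We have $\sup_Bp^2\lesssim n^D\|p\|_B^2$ and $\sup_Sh^2\lesssim n^{d-1}\|h\|_S^2$.*

*Proof. Proof of 1).* Let $\phi_j$ be the orthonormal polynomials for the weight $t^\alpha$ on $[0,1]$. By Proposition A1, $\phi_j(0)^2\asymp(1+j)^{2\alpha+1}$, and the coefficient of $t^i$ in $\phi_j$ has modulus at most $\phi_j(0)(C(1+j)^2)^i/i!$. Take $\alpha=\mu$ and expand $t\mapsto p((1-t/2)\xi)$ in $\phi_0,\dots,\phi_n$. The Cauchy–Schwarz inequality gives
$$2^{-i}|b_i(\xi)|\le Cn^{\mu+1}\frac{(Cn^2)^i}{i!}\Big(\int_0^1p((1-t/2)\xi)^2t^\mu dt\Big)^{1/2}.$$
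Squaring and integrating over $S$ gives (15).

*Proof of 2).* Take $\alpha=\mu+2$ and $q_n=\sum_{j<n}\phi_j(0)\phi_j/\sum_{j<n}\phi_j(0)^2$. Then $q_n(0)=1$ and $\int_0^1q_n^2t^{\mu+2}dt\asymp n^{-2a}$. Let $\tilde h\in\Pi_n$ be the harmonic extension of $h$, and set
$$R_nh(x)=-\tfrac12(1-|x|^2)\,q_n(1-|x|^2)\,\tilde h(x).$$
Its normal derivative is $h$. The norm bound follows in polar coordinates, because $\|\tilde h(\varrho\,\cdot)\|_S\le\|h\|_S$ and $\varrho^{d-1}\le\varrho$ for $0\le\varrho\le1$.

*Proof of 3).* Regard $p$ as a function on the sphere $S^d\subset R^{d+1}$ that does not depend on $x_{d+1}$. Then $2\|p\|_B^2=\int_{S^d}p^2|x_{d+1}|^{2\mu+1}$. By Bernstein's inequality on great circles, $|p|\ge\frac12\sup|p|$ on some cap of radius $1/(2n)$. The integral of $|x_{d+1}|^{2\mu+1}$ over any such cap is $\gtrsim n^{-D}$, which gives the first bound. By rotation invariance, the reproducing kernel of $\mathcal S_n$ equals $\dim\mathcal S_n/|S|\asymp n^{d-1}$ on the diagonal, which gives the second. ∎

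**Lemma 3.2.** *Let Assumption C hold, let $N\ge1$ and $\lambda=N^{-2s}$. For $f\in\mathcal H_K$,*
$$\sup_Bf^2\lesssim N^D\big(\|f\|_B^2+\lambda\|f\|_K^2\big),\qquad\sup_S(\partial_\nu f)^2\lesssim N^{d-1}\big(\|\partial_\nu f\|_S^2+\lambda\|f\|_K^2\big), \tag{17}$$
$$\|\partial_\nu f\|_S^2\lesssim N^{2a}\big(\|f\|_B^2+\lambda\|f\|_K^2\big). \tag{18}$$

*Proof.* Write $f=p+u$, where $p$ collects the terms of degree at most $N$ in the expansion of $f$ in the $Q_{n,i}$. Then $\|Ju\|\le N^{-s}\|f\|_K$. Summing part 3) of Lemma 3.1 over dyadic blocks of degrees gives
$$\sup_B|u|\lesssim N^{D/2-s}\|f\|_K,\qquad\sup_S|\partial_\nu u|\lesssim N^{(d-1)/2-s}\|f\|_K. \tag{19}$$
Now apply parts 3) and 1) of Lemma 3.1 to $p=f-u$ and to $\partial_\nu p$. ∎

**Lemma 3.3.** *Let Assumptions B and C hold, let $N\ge2$ and $\lambda=N^{-2s}$. Let $\Gamma_B\ge1$ be the least number with $T_B+\lambda\preceq\Gamma_B(\hat T_B+\lambda)$, and define $\Gamma_S$ in the same way. There is a constant $C_0$ such that $E\Gamma_B\lesssim1$ if $m\ge C_0N^D\log N$, and $E\Gamma_S\lesssim1$ if $l\ge C_0N^{d-1}\log N$. The same holds if one given summand is deleted from $\hat T_B$ or $\hat T_S$.*

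*Proof.* Let $n=\lceil N^s\rceil$, and give $\Pi_n$ the inner product $\langle(T_B+\lambda)\cdot,\cdot\rangle_K$. The quadratic forms $m^{-1}(p(x_i)^2+\lambda\|p\|_K^2)$ are independent and nonnegative. Their expectations sum to the identity, and by (17) their norms are at most $CN^D/m$. By Proposition A3, their sum is at least half the identity, except on an event of probability at most
$$\dim\Pi_n\cdot e^{-m/(8CN^D)}.$$
This is at most $\lambda$ when $C_0$ is large.

Split $f=p+u$ at degree $n$. Then $\|p\|_K\le\|f\|_K$, and (19) gives $\sup u^2\lesssim\lambda\|f\|_K^2$. So $\Gamma_B\lesssim1$ outside the exceptional event. Since $\Gamma_B\le1+\kappa^2/\lambda$ always, we get $E\Gamma_B\lesssim1$.

The proof for $\Gamma_S$ uses the second inequalities in (17) and (19). After a deletion, the remaining operator is at least half the empirical operator of the remaining sample, so it suffices to enlarge $C_0$. ∎

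The next two lemmas supply the estimators for Theorem 2.1.

**Lemma 3.4.** *Let $U_n\subset L^2(\tau)$, $n\ge1$, be nested spaces of functions. Suppose that $\dim U_n\lesssim n^{d'}$ and that $\sup u^2\lesssim n^b\|u\|^2$ on $U_n$, where $d',b>0$. Let $\|f\|\le1$ and $\operatorname{dist}(f,U_n)\le n^{-r}$ for all $n$. Suppose that $f$ is observed as in (2) at $m$ nodes with $\tau$-density $w\gtrsim1$, with noise variance at most $v^2$. Then for $1\le N\le m^{1/b}$ there is an estimator, with values in one of the $U_n$, such that*
$$E\|\hat f-f\|^2\lesssim N^{-2r}+v^2N^{d'}/m.$$

*Proof.* Let $\varepsilon>0$ be a small constant. If $\varepsilon N<1$, take $\hat f=0$. Otherwise let $2^I\le\varepsilon N<2^{I+1}$, and take disjoint batches of the sample, of sizes
$$m_j=\lfloor(1-2^{-b})2^{(j-I)b}m\rfloor\gtrsim2^{(j-I)b}m\ge\varepsilon^{-b}2^{jb},\qquad0\le j\le I.$$
Let $Z_j$ be the reproducing kernel of $U_{2^j}$. Put $\hat f_{-1}=0$ and
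$$\hat f_j=\hat f_{j-1}+\frac1{m_j}\sum_{i\in\text{batch }j}\frac{y_i-\hat f_{j-1}(x_i)}{w(x_i)}Z_j(x_i,\cdot).$$
Given the earlier batches, the mean of $\hat f_j$ is the projection of $f$ onto $U_{2^j}$. Also $Z_j(x,x)\lesssim2^{jb}$ and $\int Z_j(x,x)d\tau\lesssim2^{jd'}$. Hence $e_j=E\|\hat f_j-f\|^2$ satisfies
$$e_j\le4^{-jr}+C\varepsilon^be_{j-1}+C2^{(I-j)b}v^2N^{d'}/m,\qquad e_{-1}\le1.$$
Choose $\varepsilon$ so that $C\varepsilon^b\le\frac12\min\{4^{-r},2^{-b}\}$. Iteration gives $e_I\lesssim4^{-Ir}+v^2N^{d'}/m$. ∎

For $r>a$, define a radial scale $N_*$ and an angular scale $L_*$ by $L_*=N_*^{1-a/r}$ and $N_*^{2r}L_*^{d-1}=m$. Then
$$L_*^{-2r}=N_*^{2a-2r}=L_*^{d-1}N_*^{2a}/m=\omega_r(m)^2. \tag{20}$$

**Lemma 3.5.** *Let Assumption B hold and let $r\ge a$. There is a spherical polynomial $\hat g$, computed from the interior sample alone, such that $E\|\hat g-g\|_S^2\lesssim\omega_r(m)^2$ whenever $\|F\|_r\le1$.*

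*Proof.* Fix an integer $k\ge2$ with $2k-2+a>r$. Fix a bounded function $\varphi$ supported in $[\frac14,\frac12]$ such that $\int t\varphi\,dt=-1$ and $\int t^i\varphi\,dt=0$ for $0\le i<k$, $i\ne1$. For $N\ge1$, put
$$\Lambda_Nf(\xi)=N^4\int\varphi(N^2t)f((1-t)\xi)\,dt.$$
This involves only the shell $A_N=\{\frac14\le N^2(1-|x|)\le\frac12\}$, on which $W_\mu\asymp N^{-2\mu}$. The Cauchy–Schwarz inequality gives $\|\Lambda_Nf\|_S\lesssim N^a\|f\|_B$. For $p\in\Pi_n$ with $1\le n\le N$, (15) gives
$$\|\Lambda_Np-\partial_\nu p\|_S\lesssim\sum_{i\ge k}N^{2-2i}\|b_i\|_S\lesssim n^a(n/N)^{2k-2}\|p\|_B, \tag{21}$$
$$\|p1_{A_N}\|_B\lesssim(n/N)^{\mu+1}\|p\|_B. \tag{22}$$
Inequality (22) is trivially true for $n>N$ as well.

Write $F=\sum_{j\ge0}Jp_j$ in dyadic blocks, so that $p_j\in\Pi_{2^j}$, $\|Jp_j\|=2^{-jr}\epsilon_j$ and $\sum\epsilon_j^2\lesssim1$. Let $N=2^q$ with an integer $q\ge0$. For $j\le q$ we use (21). For $j>q$ we use $\|\Lambda_Np_j\|_S+\|\partial_\nu p_j\|_S\lesssim N^a\|Jp_j\|$. This yields
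$$\|\Lambda_Nf^*-g\|_S\lesssim N^{a-r}\tilde\epsilon_q,\qquad\tilde\epsilon_q=\sum_{j\le q}2^{-(q-j)(2k-2+a-r)}\epsilon_j+\sum_{j>q}2^{-(j-q)r}\epsilon_j. \tag{23}$$
Young's convolution inequality gives $\sum_q\tilde\epsilon_q^2\lesssim1$. Since $r>\mu+1$, summing (22) over the blocks gives $\|f^*1_{A_N}\|_B\lesssim N^{-\mu-1}$.

Let $Z_L$ be the reproducing kernel of $\mathcal S_L$, and define
$$\hat g_{N,L}=\frac1m\sum_{i:\,x_i\in A_N}y_i\,u_N(x_i)\,Z_L\Big(\frac{x_i}{|x_i|},\cdot\Big),\qquad u_N(x)=\frac{N^4\varphi(N^2(1-|x|))}{|x|^{d-1}w_B(x)W_\mu(x)}.$$
Polar coordinates show that its mean is the projection of $\Lambda_Nf^*$ onto $\mathcal S_L$. Since $|u_N|\lesssim N^{4+2\mu}$ on $A_N$, its variance in $L^2(S)$ is at most
$$\frac{CL^{d-1}N^{8+4\mu}}m\int_{A_N}\big((f^*)^2+\sigma^2\big)W_\mu dx\lesssim\frac{L^{d-1}N^{2a}}m.$$
Moreover $\operatorname{dist}(g,\mathcal S_L)\le\operatorname{dist}(F,J\Pi_L)\le L^{-r}$. Therefore
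$$\big(E\|\hat g_{N,L}-g\|_S^2\big)^{1/2}\lesssim L^{-r}+N^{a-r}\tilde\epsilon_q+\big(L^{d-1}N^{2a}/m\big)^{1/2}. \tag{24}$$

If $r>a$, take $N\asymp N_*$ and $L\asymp L_*$, and use (20).

If $r=a$, let $I=\lceil\log_2m/(4a+2d-2)\rceil$ and $L=2^I$, and take $\hat g=I^{-1}\sum_{q=1}^I\hat g_{2^q,L}$. By (24), its root mean square error is at most a constant times
$$2^{-Ia}+I^{-1}\sum_{q=1}^I\tilde\epsilon_q+m^{-1/4}\lesssim I^{-1/2}\asymp(\log m)^{-1/2}.\qquad∎$$

**Lemma 3.6.** *Let Assumption B hold and let the noise be Gaussian. Let $V$ be an $M$-dimensional space of polynomials on which $\|p\|_B\le\beta\|Jp\|$. Suppose that $M\ge2l$ or that $\partial_\nu V=\{0\}$. Then, for every $\delta>0$ and every estimator,*
$$\sup_{F\in JV,\ \|F\|\le\delta}E\,\mathcal E(\hat f)^2\gtrsim\min\Big\{\delta^2,\frac M{m\beta^2}\Big\}.$$

*Proof.* Let $\hat F$ be the point of the ball $\{F\in JV:\|F\|\le\delta\}$ nearest to $J\hat f$. For $F$ in this ball, $\|\hat F-F\|\lesssim\mathcal E(\hat f)$. Give $F=Jp$ the centered Gaussian prior on $JV$ with covariance $\tau^2\mathrm{Id}$, and condition on the nodes.

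Let $Z$ be the subspace of $JV$ on which all the values $\partial_\nu p(\xi_j)$ vanish. Then $\dim Z\ge M/2$, and the boundary data reveal exactly the component of $F$ orthogonal to $Z$. Let $G$ be the quadratic form $\sum_ip(x_i)^2$ on $JV$, so that $E\operatorname{tr}G\lesssim mM\beta^2$. The posterior law of the $Z$-component is Gaussian with inverse covariance $\tau^{-2}\mathrm{Id}+\sigma^{-2}G|_Z$.

A positive definite operator $P$ on $Z$ satisfies $\operatorname{tr}P^{-1}\ge(\dim Z)^2/\operatorname{tr}P$. Together with Jensen's inequality, this gives
$$E\|\hat F-F\|^2\ge E\frac{(M/2)^2}{M\tau^{-2}+\sigma^{-2}\operatorname{tr}G}\ge\frac M{4(\tau^{-2}+Cm\beta^2)}.$$
Take $\tau^2=\min\{\delta^2/(192M),\,1/(Cm\beta^2)\}$. The right side is then at least $M\tau^2/8$. The event $\|F\|>\delta$ contributes at most
$$4\delta^{-2}E\|F\|^4\le12M^2\tau^4\delta^{-2}\le M\tau^2/16$$
to the left side. Hence the maximal risk of $\hat F$ over the ball is at least $M\tau^2/16$. ∎

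## 4. Proofs

*Proof of Proposition 2.1. Proof of 1).* Let $p$ be a polynomial and $h$ a spherical polynomial. By (16),
$$J\big(p+R_n(h-\partial_\nu p)\big)\to(p,h)\quad\text{in }\mathbb L\text{ as }n\to\infty. \tag{25}$$
Such pairs are dense in $\mathbb L$, so the orthonormal system is complete.

*Proof of 2) and 3).* By (6) and $\partial_\nu\Pi_n\subset\mathcal S_n$, the space $\mathbb H^r$ embeds continuously in $W_\mu^r(B)\times H^r(S)$.

Conversely, let $(f,g)$ belong to this product. Let $p_j$ and $g_j$ be the projections of $f$ and $g$ onto $\Pi_{2^j}$ and $\mathcal S_{2^j}$, with $p_{-1}=0$. The sequence $\epsilon_j=2^{jr}\|p_j-p_{j-1}\|_B$ has $\ell^2$ norm $\lesssim\|f\|_r$, and Lemma 3.1 gives
$$\|\partial_\nu(p_j-p_{j-1})\|_S\lesssim2^{j(a-r)}\epsilon_j.$$
For $r>a$ these bounds are summable, so $\partial_\nu$ extends to $W^r_\mu(B)$. By density of the polynomials, every element of $\mathbb H^r$ then satisfies $g=\partial_\nu f$.

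Now assume that $r<a$, or that $r>a$ and $g=\partial_\nu f$. Summing the blocks $i\le j$ in the first case and $i>j$ in the second, we get
$$2^{j(r-a)}\|g-\partial_\nu p_j\|_S\lesssim2^{-j|r-a|}\|g\|_S+\sum_i2^{-|i-j||r-a|}\epsilon_i.$$
The right side has $\ell^2$ norm $\lesssim\|f\|_r+\|g\|_S$. The polynomial $p_j+R_{2^j}(g_j-\partial_\nu p_j)$ shows that
$$\operatorname{dist}\big((f,g),J\Pi_{2^{j+2}}\big)\lesssim\|f-p_j\|_B+\|g-g_j\|_S+2^{-ja}\|g-\partial_\nu p_j\|_S.$$
By (6), $\|(f,g)\|_r\lesssim\|f\|_r+\|g\|_r$.

*Proof of 4).* Let $F=\sum_jJp_j\in\mathbb H^s$ be written in dyadic blocks. Lemma 3.1 and Proposition A2 give $\|p_j\|_{C^1(B)}\lesssim2^{j(D/2+2-s)}\|F\|_s$. So $\sum p_j$ converges in $C^1(B)$ to a function $f$ with $Jf=F$ and $\|f\|_{C^1(B)}\lesssim\|F\|_s$. With the norm $\|Jf\|_s$, these functions form a Hilbert space with orthonormal basis $\{\sqrt{\lambda_n}Q_{n,i}\}$. Its reproducing kernel is therefore (5). ∎

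*Proof of Theorem 2.1. The upper bound.* If $\|F\|_r\le1$, then $\operatorname{dist}(f^*,\Pi_n)$ and $\operatorname{dist}(g,\mathcal S_n)$ are at most $n^{-r}$.

Apply Lemma 3.4 on $B$ with $d'=d$, $b=D$, $v=\sigma$ and $N=m^{1/\max\{2r+d,D\}}$. This gives a polynomial estimator of $f^*$ whose error is bounded by a constant times the first term of (10).

Apply the same lemma to the boundary sample with $d'=b=d-1$, $v=0$ and $N=l^{1/(d-1)}$. This gives an estimator of $g$ with error $\lesssim l^{-r/(d-1)}$. If $\omega_r(m)<l^{-r/(d-1)}$, then $r\ge a$, and we use Lemma 3.5 instead. By (25), the two estimators can be merged into one polynomial with arbitrarily small additional error.

*The lower bound for the first term.* The space
$$V_n=(1-|x|^2)^2\,\Pi_{n-4},\qquad n\ge4,$$
has dimension $\asymp n^d$, and $\partial_\nu V_n=\{0\}$. Lemma 3.6 with $\beta=1$, $\delta=(1+n)^{-r}$ and $n\asymp m^{1/(2r+d)}$ gives $\mathcal M_r\gtrsim m^{-r/(2r+d)}$.

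If $2r<2\mu+1$, then $D=d+2\mu+1$ and $r<a$, and we must show $\mathcal M_r\gtrsim m^{-r/D}$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Let $t$ be the first coordinate of $x$, and put $u=\chi(N^2(1-t))$ with $N\ge1$.

The image of $W_\mu dx$ under $x\mapsto t$ is a multiple of $(1-t^2)^{D/2-1}dt$. Hence $\|u\|_B^2\asymp\rho_B(\operatorname{supp}u)\asymp N^{-D}$. The orthogonal polynomials for this weight are eigenfunctions of the symmetric operator $\mathcal G=(1-t^2)\partial_t^2-Dt\partial_t$, with eigenvalues $-n(n+D-1)$. In the variable $y=N^2(1-t)$,
$$\mathcal G=N^2\big[y(2-yN^{-2})\partial_y^2+D(1-yN^{-2})\partial_y\big].$$
So $\|\mathcal G^ku\|_B\lesssim N^{2k-D/2}$ for each fixed $k$, and Parseval's identity gives
$$\operatorname{dist}(u,\Pi_n)\lesssim N^{-D/2}\min\{1,(N/n)^{2k}\}.$$
Take $2k>r$. By (6) and part 2) of Proposition 2.1, the two pairs $\pm cN^{D/2-r}(u,0)$ lie in the unit ball of $\mathbb H^r$ for a small constant $c$. Their distance is $\asymp N^{-r}$.

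Let $N=Cm^{1/D}$ with $C$ large. With probability at least $\frac12$, no $x_i$ lies in $\operatorname{supp}u$, and the two pairs then produce the same data. Thus $\mathcal M_r\gtrsim m^{-r/D}$.

*The lower bound for the second term.* Choose an integer $L_0\asymp l^{1/(d-1)}$ with $\dim\mathcal S_{L_0}\ge2l$. For integers $L_0\le L\le N$, let $V=R_N\mathcal S_L$. By (16), Lemma 3.6 applies with $M\asymp L^{d-1}$ and $\beta=CN^{-a}$.

Let $p=R_Nh\in V$. Then $\|Jp\|\asymp\|h\|_S$ and $p\in\Pi_{3N}$. For $L\le n\le N$, the polynomial $R_nh$ has the same normal derivative as $p$, so
$$\operatorname{dist}(Jp,J\Pi_{3n})\le\|R_Nh-R_nh\|_B\lesssim n^{-a}\|h\|_S.$$
By (6),
$$\|Jp\|_r^2\lesssim\big(L^{2r}+\Psi(N)\big)\|Jp\|^2,\qquad\Psi(N)=\sum_{1\le2^j\le3N}4^{j(r-a)}.$$
Lemma 3.6 now gives
$$\mathcal M_r(m,l)^2\gtrsim\min\Big\{\frac1{L^{2r}+\Psi(N)},\ \frac{L^{d-1}N^{2a}}m\Big\}. \tag{26}$$

If $r\le a$, take $L=L_0$ and $N=\max\{L_0,m\}$. The second entry in (26) is at least $1$. We have $\Psi(N)\lesssim1$ for $r<a$, and $\Psi(N)\lesssim L_0^{2r}+\log m$ for $r=a$. In both cases $\mathcal M_r\gtrsim\min\{L_0^{-r},\omega_r(m)\}$.

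If $r>a$, take $L=\max\{L_0,\lceil L_*\rceil\}$ and $N=\lceil L^{r/(r-a)}\rceil\ge N_*$. Then $\Psi(N)\lesssim L^{2r}$. By (20), the second entry in (26) is at least $L_*^{-2r}\ge L^{-2r}$. Hence $\mathcal M_r\gtrsim L^{-r}\asymp\min\{l^{-r/(d-1)},\omega_r(m)\}$. This proves (10). ∎

*Proof of Theorem 2.2. Proof of 1).* Add an independent node $x_0\sim\rho_B$ to $\Omega$, with weight $1/m$. Denote the new objective, minimizer and operator by $\Omega^+$, $\bar f^+$ and $\hat T^+$. Let $h=m^{-1}\langle K_{x_0},(\hat T+\lambda)^{-1}K_{x_0}\rangle_K\le\theta$. Subtracting the normal equations gives
$$(\bar f_\lambda-f^*)(x_0)=(1+h)(\bar f^+-f^*)(x_0).$$
Since $x_0,\dots,x_m$ are exchangeable,
$$E(\bar f^+-f^*)(x_0)^2\le\tfrac m{m+1}E\,\Omega^+(\bar f^+)\le\tfrac m{m+1}E\,\Omega^+(f_\lambda)\le\mathcal K(\lambda).$$
So the interior part of $E\,\mathcal E(\bar f_\lambda)^2$ is at most $(1+\theta)^2\mathcal K(\lambda)$.

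Likewise, $(\hat T+\lambda)^{-1}K_{x_0}=(1+h)(\hat T^++\lambda)^{-1}K_{x_0}$. Exchangeability gives
$$E\operatorname{tr}\big(T_B(\hat T+\lambda)^{-1}\big)\le(1+\theta)\tfrac m{m+1}E\operatorname{tr}\big(\hat T^+(\hat T^++\lambda)^{-1}\big)\le(1+\theta)\mathcal N(\lambda).$$
The last step uses $E\hat T^+\preceq\frac{m+1}mT$ and the fact that $P\mapsto\operatorname{tr}(P(P+\lambda)^{-1})$ is concave and increasing.

Adding a boundary node instead gives the same two bounds for the boundary parts. Finally, $\operatorname{tr}(T(\hat T+\lambda)^{-1})\le2\kappa^2/\lambda$. Now (9) gives (12).

*Proof of 2).* In the basis $\{\sqrt{\lambda_n}Q_{n,i}\}$, Assumption B gives $T\preceq C\operatorname{diag}(\lambda_n)$. Hence
$$\mathcal N(\lambda)\lesssim\sum_n(1+n)^{d-1}\min\{1,\lambda_n/\lambda\}\lesssim N^d.$$
With $\Gamma=\max\{\Gamma_B,\Gamma_S\}$ we have
$$T+\lambda\preceq2\Gamma(\hat T+\lambda). \tag{27}$$
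By (9) and Lemma 3.3, $\mathcal V\lesssim\sigma^2N^d/m$.

Since $\Omega$ is quadratic and nonnegative, every $f\in\mathcal H_K$ satisfies
$$\big\langle(\hat T+\lambda)(f-\bar f_\lambda),f-\bar f_\lambda\big\rangle_K=\Omega(f)-\Omega(\bar f_\lambda)\le\Omega(f). \tag{28}$$
Taking $f=f_\lambda$ and using (27), we get $\mathcal E(\bar f_\lambda)^2\le2\mathcal K(\lambda)+4\Gamma\,\Omega(f_\lambda)$. Each summand of $\Omega(f_\lambda)$ depends on at most one node. Deleting that node can only increase $\Gamma$, and makes it independent of the summand. Lemma 3.3 thus gives $E[\Gamma\,\Omega(f_\lambda)]\lesssim\mathcal K(\lambda)$, and (13) follows.

*Proof of 3).* By (18),
$$T\preceq CN^{2a}(T_B+\lambda)\preceq CN^{2a}\Gamma_B(\hat T+\lambda).$$
Since $\Omega(f^*)=\lambda\|f^*\|_K^2$, (28) gives $E\,\mathcal E(\bar f_\lambda)^2\lesssim N^{2a-2s}\|f^*\|_K^2$.

Next, $(\hat T+\lambda)^{-1}\preceq\Gamma_B(T_B+\lambda)^{-1}$ and $\operatorname{tr}(T_B(T_B+\lambda)^{-1})\le\mathcal N(\lambda)\lesssim N^d$. By (9), it remains to bound $\operatorname{tr}(T_S(T_B+\lambda)^{-1})$.

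Let $Y$ run over an orthonormal basis of spherical harmonics. If $Y$ has degree $k$, then $(0,Y)\perp J\Pi_{k-1}$, so $|\langle\partial_\nu f,Y\rangle_S|\le(1+k)^{-s}\|f\|_K$. Combining this with (18), and putting $L=N^{1-a/s}$, we obtain
$$\operatorname{tr}\big(T_S(T_B+\lambda)^{-1}\big)\lesssim\sum_Y\sup_{f\ne0}\frac{\langle\partial_\nu f,Y\rangle_S^2}{\|f\|_B^2+\lambda\|f\|_K^2}\lesssim\sum_{k\ge0}(1+k)^{d-2}\min\Big\{N^{2a},\frac{N^{2s}}{(1+k)^{2s}}\Big\}\lesssim N^{2a}L^{d-1}.$$
This proves (14). ∎

*Proof of Corollary 2.1.* If $\|F\|_r\le1$ and $r\le s$, truncating the expansion of $F$ at degree $N$ gives $\mathcal K(N^{-2s})\lesssim N^{-2r}$.

For 1), apply (13) with $N=m^{1/(2r+d)}$. Since $D<2r+d$, its conditions hold for all large $m$. The remaining values of $m$ are covered by (12).

For 2), let $c$ be a small constant. Apply either (13) with $N=c\min\{m^{1/(2s+d)},(l/\log l)^{1/(d-1)}\}$, or (14) with $N=cN_*$ for $r=s$. In both cases the sample size conditions hold if $N\ge2$. The hypothesis on $s$ is equivalent to $d\le2a+(d-1)(1-a/s)$, so by (20) the right side of (14) is $\lesssim\omega_s(m)^2$. If $N<2$, the bound to be proved for that choice is of constant order, and follows from (12) with $\lambda=1$. The better of the two choices gives the claim.

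Finally, $s>a+(d-1)/2$ and $a>2$ imply $(2a-1)s-a(d-1)>6-(d-1)/2$, which is nonnegative for $d\le13$. ∎

*Proof of Theorem 2.3.* Put $h=g-\partial_\nu f^*\in H^a(S)$, $N=m^{1/(2a+d)}$ and $\lambda^\circ=N^{-2s}$. Since $D<2a+d$, Lemma 3.3 and (13) apply to $\lambda^\circ$ for large $m$.

Applying $R_n$ to the projection of $h$ onto $\mathcal S_n$ shows that $F=Jf^*+(0,h)$ satisfies $\operatorname{dist}(F,J\Pi_n)\lesssim n^{-a}$. As $s>a$, the truncation of $F$ at degree $N$ has $\mathbb H^s$ norm $\lesssim N^{s-a}$. So $\mathcal K(\lambda^\circ)\lesssim N^{-2a}$, and (13) gives the upper bound. For the lower bound we distinguish two cases.

*Case $\lambda\ge\lambda^\circ$.* The norm $\|\bar f_\lambda\|_K$ is nonincreasing in $\lambda$, so
$$E\|\bar f_\lambda\|_K^2\le\mathcal K(\lambda^\circ)/\lambda^\circ\lesssim N^{2s-2a}.$$
For $A\ge1$, apply (18) at scale $AN$ to $\bar f_\lambda-f^*$. This gives
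$$\|h\|_S\lesssim(AN)^a\,\mathcal E(\bar f_\lambda)+(AN)^{a-s}\|\bar f_\lambda-f^*\|_K.$$
The root mean square of the last term is $\lesssim A^{a-s}$. Since $h\neq0$, a large fixed $A$ gives $E\,\mathcal E(\bar f_\lambda)^2\gtrsim N^{-2a}$.

*Case $\lambda<\lambda^\circ$.* Define $\Phi:R^m\to\mathbb L$ by $\Phi y=J(\hat T+\lambda)^{-1}m^{-1}\sum_iy_iK_{x_i}$. Then $\mathcal V\asymp E\|\Phi\|_{HS}^2$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

Let $n=\lfloor\varepsilon N\rfloor$ and $p\in V_n$ with $\|Jp\|=1$, and put $Xp=(p(x_i))_{i=1}^m$. Since $\partial_\nu p=0$, we have $\Phi Xp-Jp=Je$ with $e=-\lambda(\hat T+\lambda)^{-1}p$. The spectral theorem gives $\|e\|_K\le\|p\|_K$ and $\langle\hat Te,e\rangle_K\le\lambda\|p\|_K^2$. By (27) at $\lambda^\circ$,
$$E\|Je\|^2\le C\lambda^\circ(1+n)^{2s}\le\tfrac14$$
for a small fixed $\varepsilon$ and large $m$.

Sum over an orthonormal basis $Jp_1,\dots,Jp_M$ of $JV_n$, where $M\asymp N^d$. The Cauchy–Schwarz inequality gives
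$$\frac M2\le E\sum_k\langle\Phi Xp_k,Jp_k\rangle\le\Big(E\|\Phi\|_{HS}^2\Big)^{1/2}\Big(E\sum_k|Xp_k|^2\Big)^{1/2}\lesssim(\mathcal V\,mM)^{1/2}.$$
Thus $\mathcal V\gtrsim M/m\asymp N^{-2a}$.

In both cases (9) gives $E\,\mathcal E(f_{z,\lambda})^2\gtrsim N^{-2a}$, uniformly in $\lambda$. ∎

## Appendices

### Appendix 1. Two Facts on Polynomials

**Proposition A1.** ([19], Chapter IV) *For $\alpha>-1$, the orthonormal polynomials for the weight $t^\alpha$ on $[0,1]$ are*
$$\phi_j(t)=\sqrt{2j+\alpha+1}\binom{j+\alpha}j\sum_{i=0}^j\frac{(-j)_i(j+\alpha+1)_i}{(\alpha+1)_i\,i!}\,t^i,$$
*where $(c)_i=c(c+1)\cdots(c+i-1)$.*

**Proposition A2.** [20] *Every $p\in\Pi_n$ satisfies $\sup_B|\nabla p|\le n^2\sup_B|p|$.*

### Appendix 2. The Matrix Chernoff Inequality

**Proposition A3.** ([21], Theorem 1.1) *Let $X_1,\dots,X_m$ be independent positive semi-definite $M\times M$ random matrices with $\|X_i\|\le R$ and $\sum_iEX_i=\mathrm{Id}$. Then the smallest eigenvalue of $\sum_iX_i$ exceeds $\frac12$ with probability at least $1-Me^{-1/(8R)}$.*
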